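# Adaptive PI Passivity-Based Tracking of Previewed Voltage References in a Fuel-Cell System up to Maximum Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the averaged model of a fuel cell (FC) that supplies a resistive load through a boost converter. The adaptive PI passivity-based controller (PI-PBC) of Beltrán et al. stabilizes a constant voltage locally, for a power-law polarization curve and under an excitation assumption. We give a saturated adaptive PI-PBC that tracks time-varying references from every initial state, for all positive PI gains and with no excitation assumption. The load, the inductor resistance and the polarization curve are fixed but unknown, and measurements are exact. The curve need only be continuous and decreasing, with concave power. The reference must be known in advance, satisfy a step-up condition, and demand at each instant a power between a positive constant and the maximum available. It need not be periodic, slow or nearly constant, and the upper power level cannot be raised. With a power margin and a finite preview $T$, the mean-square error is exponentially small in $T$. For reference classes with a set-point in their interior, no controller operating on the low-current branch has a better than exponential worst-case error.

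## 1. Introduction

A hydrogen FC delivers a voltage that falls as its current grows. This relation, the polarization curve, is nonlinear and poorly known, and it limits the power that the stack can supply. A boost converter is commonly used to bring the FC voltage to the level required by the load. At low current, where the system is normally operated, the converter voltage is a non-minimum phase output (see, for example, [4]). It is therefore controlled indirectly, through a current reference that depends on the unknown curve and load.

The PI-PBC of [3] was applied to the FC system in [2], using the monotonicity of the curve. There the curve is known, and the adaptive loop is shown to be practically stable. In [1], two parameters of a power-law curve are also estimated online. The main result, [1, Proposition 2], asserts local asymptotic stability of a constant operating point. It requires a known open-circuit voltage, an equilibrium away from maximum power, and an input without saturation. It also requires that the high-pass filtered logarithm of the FC current is not square integrable, which fails whenever that current settles exponentially to a positive value. The experiments of [1] use a pulsating reference, while the theorem concerns constant ones.

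For time-varying references, the PI-PBC of [5] tracks a given admissible state trajectory of a bilinear system. When only the voltage is prescribed, that trajectory must first be found by stable inversion [6]. For a boost converter with an ideal source, this problem is treated in [7] for references generated by an exosystem, and in [8] for periodic ones. The trade-off between preview and accuracy in linear systems is studied in [9], [10]. Saturation of the set-point PI-PBC is treated in [11]. We are not aware of a tracking result for the FC system with an unknown curve.

In this work, the root-finding step of [1] is replaced by a stable inversion that uses only the part of the curve measured so far. For curves with concave power and references that satisfy a step-up condition, we prove the following.

- A previewed reference is tracked globally if its positive power demand is bounded away from zero and is *statically* feasible at each instant. Maximum power is included, and no excitation is needed.
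- In particular, every set-point whose low-current equilibrium has a duty cycle in $(0,1)$ is reached globally. For the curve of [1], all parameters, including the open-circuit voltage, are determined in finite time.
- Suppose that the reference class has a power margin and a set-point in its interior. Then, on the low-current branch, a preview of order $\log(1/\varepsilon)$ is necessary and sufficient for a worst-case mean-square error $\varepsilon$.

The main tool is an inequality for the difference between the inductor and capacitor energy gaps of two trajectories (Lemma 1). It is in the spirit of $\ell_1$ contraction estimates for compartmental systems. The passivity computation follows [1]–[3], [5]. The shooting argument, due to Ważewski, and the back-calculation anti-windup are classical.

Section 2 describes the system and solves the inversion problem. Section 3 contains the adaptive controller and the preview bounds. An example is given in Section 4, and Section 5 concludes.

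**Notation.** We write $z^+=\max\{z,0\}$, and $\mathrm{sat}$ is the projection onto $[0,1]$. The length of an interval $M$ is $|M|$. The positive constants $K,\kappa,\lambda$ may change from line to line. Differential relations hold almost everywhere (a.e.). We use that an absolutely continuous function has zero derivative a.e. on each of its level sets.

## 2. System description and control

As in [1], let $x_1$ be the FC voltage, $x_2$ the inductor current and $x_3$ the output voltage. The model is

$$C_{fc}\dot x_1=I(x_1)-x_2,\tag{1a}$$
$$L\dot x_2=x_1-rx_2-ux_3,\tag{1b}$$
$$C\dot x_3=ux_2-Gx_3.\tag{1c}$$

Here $u=1-D\in[0,1]$, where $D$ is the duty cycle, and $i_{fc}=I(x_1)$ is the FC current. The inductor resistance $r$, the load conductance $G$, and $C_{fc},L,C$ are positive constants. We put $Q=\mathrm{diag}(C_{fc},L,C)$ and $R_o=r+1/G$. For every input,

$$\tfrac{d}{dt}\,\tfrac12(Lx_2^2+Cx_3^2)=x_1x_2-rx_2^2-Gx_3^2.\tag{2}$$

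**Assumption 1.** The function $I:\mathbb R\to[0,\infty)$ is continuous. For some $E>0$ it is strictly decreasing on $(-\infty,E]$ and zero on $[E,\infty)$. Denoting by $V$ the inverse of the decreasing part, $kV(k)$ is concave on $[0,I(0)]$.

**Assumption 2.** The signals $x$ and $i_{fc}$ are measured, and $L$ and $C$ are known.

The curve $V(k)=E-\theta_{s1}k^{\theta_{s2}}$ of [1] satisfies Assumption 1 for all positive parameters. The power delivered in steady state at current $k$ is

$$\Pi(k)=kV(k)-rk^2.\tag{3}$$

This function is strictly concave on $[0,I(0)]$ and has a unique maximizer $i_m\in(0,I(0))$. We set $P_m=\Pi(i_m)$, $v_m=V(i_m)$ and $c=2ri_m$. The *low-current branch* is $k\le i_m$, and $\Pi^{-1}$ is the inverse of $\Pi$ on it.

**Fact 1.**

(a) $v_m>c$, and $A(v):=(v-c)I(v)$ is nonincreasing on $[v_m,E]$.

(b) Given $a\in(0,i_m]$ and $N>0$, there is $\alpha>0$ such that $|I(v)-I(v')|\ge\alpha|v-v'|$ for $v\in[v_m,V(a)]$ and $|v'|\le N$.

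*Proof.* The function $k(V(k)-c)=\Pi(k)+r(k-i_m)^2-ri_m^2$ is concave. Its left derivative at $i_m$ equals that of $\Pi$, which is nonnegative. Hence it is nondecreasing on $[0,i_m]$. It vanishes at zero, so $v_m\ge c$. It is then positive at $i_m/2$, and therefore at $i_m$. This gives (a).

By concavity, $V$ is Lipschitz on a neighborhood of $[a,i_m]$. This gives (b) for $v'$ within a fixed distance of $v$. Monotonicity extends the bound to $|v'|\le N$. ∎

**Fact 2.**

(a) $x$ and $\dot x$ are bounded on $[0,\infty)$, uniformly over all inputs in $[0,1]$ and over $x(0)$ in a bounded set.

(b) For every input, $\limsup_{t\to\infty}\frac1t\int_0^tGx_3^2\le P_m$.

(c) If $u\equiv1$, then $x\to x^o:=(R_oi^o,\,i^o,\,i^o/G)$, where $i^o>0$ solves $i^o=I(R_oi^o)$.

*Proof.* The energy $H=\frac12x^\top Qx$ satisfies $\dot H=x_1I(x_1)-rx_2^2-Gx_3^2$. Let $\xi=(x_1-E)^+$. From (1),
$$\tfrac{d}{dt}(\xi x_2)\ge \xi^2/(2L)-K(x_2^2+x_3^2).$$
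For small $\epsilon>0$, the function $H-\epsilon\xi x_2$ is radially unbounded, and its derivative is at most
$$x_1I(x_1)-\epsilon\xi^2/(2L)-\tfrac12(rx_2^2+Gx_3^2).$$
This expression tends to $-\infty$ as $|x|\to\infty$, which proves (a).

For (b), the nonnegative function $F=H+2rC_{fc}\int_{x_1}^EI$ satisfies
$$\dot F=x_1i_{fc}-ri_{fc}^2-r(x_2-i_{fc})^2-Gx_3^2\le P_m-Gx_3^2.$$

For (c), $x^o$ is an equilibrium with $x_1^o<E$. The derivative of $\frac12(x-x^o)^\top Q(x-x^o)$ is
$$(x_1-x_1^o)[I(x_1)-I(x_1^o)]-r(x_2-x_2^o)^2-G(x_3-x_3^o)^2,$$
which is negative definite. ∎

### A. Assignable references

With a voltage reference $x_3^\star(t)$ we associate the signals

$$j=C\dot x_3^\star+Gx_3^\star,\qquad P=x_3^\star j,\qquad s=x_3^\star+rj+L\dot j.\tag{4}$$

Thus $j$ and $P$ are the current and the power demanded by the output stage. The signal $s$ is the input voltage that would produce $x_3^\star$ with $u\equiv1$. Given five positive constants, let $\mathcal R$ be the set of $C^2$ references on $[0,\infty)$ such that

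$$\underline j\le j(t)\le\bar j,\qquad \underline P\le P(t)\le\bar P,\qquad s(t)\ge\underline s.\tag{5}$$

These references are uniformly bounded and uniformly Lipschitz. Averaging the identity $s=R_oj+\frac{d}{dt}(Lj-Cx_3^\star/G)$ gives

$$\underline s\le R_o\limsup_{t\to\infty}j(t)\le R_o\bar j.\tag{6}$$

**Assumption 3.** The constants in (5) satisfy

- P1 (power): $\bar P\le P_m$.
- P2 (step-up): $\bar j\le i_m$, $\;I(\underline s)\le\underline j\;$ and $\;R_oI(\underline s)<\underline s$.

The level in P1 cannot be raised. By Fact 2(b), no input reaches a set-point whose demand exceeds $P_m$. The last two inequalities of P2 hold automatically if $\underline s\ge E$.

For a set-point, take (5) with equalities. Then P1 says that an equilibrium exists, the low-current one being $x_2^\star=\Pi^{-1}(P)$, $u^\star=j/x_2^\star$. Condition P2 reduces to $j\le i_m$ and $V(j)<x_3^\star+rj$. This is equivalent to $j<x_2^\star$, that is, to $u^\star<1$. So Assumption 3 admits exactly the low-current equilibria with $D\in(0,1)$. The nondegeneracy condition of [1, Lemma 4] is the extra requirement $P<P_m$.

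### B. The stable inverse

If $x_3\equiv x_3^\star$ and $x_2>0$, then (1a) and (2) give a planar system for $(v,i)=(x_1,x_2)$, driven by $P$. Since the curve will be known only on a closed interval $M$, we confine $v$ to $M$:

$$C_{fc}\dot v=I(v)-i+\nu,\qquad L\dot i=v-ri-P/i,\tag{7a}$$
$$v\in M,\qquad \nu\,(\mu-v)\ge0\quad\text{for all }\mu\in M.\tag{7b}$$

Solutions are locally absolutely continuous, with $i>0$. The clamping current $\nu$ vanishes unless $v$ is an endpoint of $M$. Hence, a.e.,

$$C_{fc}\dot v\in\{0,\;I(v)-i\},\qquad |\nu|\le|I(v)-i|.\tag{8}$$

The choice $M=\mathbb R$ gives the true internal dynamics. For $0<a\le b\le i_m$, define
$$\mathcal B=[V(b),V(a)]\times[a,b]\ \subset\ \Omega=[v_m,E]\times(0,i_m].$$

**Lemma 1.** Let $(v,i)$ and $(v',i')$ be solutions of (7) in $\Omega$, for bounded measurable demands $P,P'$ and intervals $M,M'$ at Hausdorff distance $d$. Let $\delta$ denote an unprimed quantity minus the primed one.

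(a) If $M=M'$, then $W:=\frac L2|\delta(i^2)|-\frac{C_{fc}}2|\delta((v-c)^2)|$ satisfies
$$\dot W\ge r(\delta i)^2-\mathrm{sgn}(\delta i)\,\delta P.\tag{9}$$

(b) Suppose that both solutions lie in $\mathcal B$ on $[\tau,\infty)$ and that $v(\tau)=v'(\tau)$. If $P=P'$, then $|\delta i(\tau)|^2\le Kd$. If $b<i_m$, $|\delta P|\le P_m$, and $P=P'$ on $[\tau,\tau+T]$, then $|\delta i(\tau)|^2\le K(d+e^{-\lambda T})$. The constants depend only on the plant and on $\mathcal B$.

(c) If $M=M'=\mathbb R$, $P=P'$, and both solutions lie in $\mathcal B$ for all $t\in\mathbb R$, then they coincide.

*Proof.* Fix $\sigma\in[0,1]$ and let $z=v-c+\sigma$. By Fact 1(a), $0<v_m-c\le z\le E+1$. Define
$$w=\tfrac L2i^2,\qquad \eta=\tfrac{C_{fc}}2z^2,\qquad f=zi,\qquad B(i)=ci-ri^2.$$
From (7),
$$\dot w=f+B(i)-\sigma i-P,\qquad \dot\eta=A(v)+\sigma I(v)-f+z\nu .$$
On $\Omega$, the function $f$ increases in both $v$ and $i$, while $A$ and $I$ are nonincreasing and $B$ is increasing. Moreover,
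$$|\delta B|=r(2i_m-i-i')|\delta i|\ge r(\delta i)^2.$$

Put
$$X=|\delta w|,\qquad Y=\big(|\delta\eta|-C_{fc}(E+1)d\big)^+.$$
Let $\epsilon_i,\epsilon_v\in\{\pm1\}$ be the signs of $\delta i$ and $\delta v$. Where $\delta i=0$, either sign may be used, because $\delta\dot w=0$ a.e. there. Then
$$\dot X=\epsilon_i\,\delta f+|\delta B|-\sigma|\delta i|-\epsilon_i\,\delta P.$$

Where $Y>0$, we have $|\delta v|>d$, say $v>v'+d$. Then $M$ contains a point below $v$, and $M'$ contains a point above $v'$. By (7b), $\nu\le0\le\nu'$. It follows that
$$\dot Y\le-\sigma|\delta I|-\epsilon_v\,\delta f.$$
Also $(\epsilon_i+\epsilon_v)\delta f\ge0$, because $f$ increases in both variables.

Where $Y=0$, we have $\dot Y=0$ a.e. and $|\delta v|\le Kd$. Hence $\epsilon_i\,\delta f=z|\delta i|+\epsilon_i\,i'\,\delta v\ge-Kd$.

In both cases,

$$\tfrac{d}{dt}(X-Y)\ge|\delta B|-\sigma|\delta i|+\sigma\mathbf 1_{\{Y>0\}}|\delta I|-Kd-\epsilon_i\,\delta P.\tag{10}$$

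Taking $\sigma=d=0$ proves (a).

For (b), Fact 1(b) gives $\mathbf 1_{\{Y>0\}}|\delta I|\ge\kappa Y$ on $\mathcal B$. Also $|\delta i|\ge\kappa X$, with $\kappa$ independent of $\sigma$. Since $|\delta B|\ge2\sigma|\delta i|-\sigma^2/r$, inequality (10) yields
$$\tfrac{d}{dt}(X-Y)\ge\kappa\sigma(X-Y)-g,\qquad g=Kd+|\delta P|+\sigma^2/r.$$
The function $X-Y$ is bounded and $Y(\tau)=0$. Therefore, for $\sigma>0$,

$$La\,|\delta i(\tau)|\le X(\tau)\le\int_\tau^\infty e^{-\kappa\sigma(t-\tau)}g(t)\,dt.\tag{11}$$

If $P=P'$, this gives $|\delta i(\tau)|\le K(d/\sigma+\sigma)$. Take $\sigma=\sqrt d$ when $0<d\le1$, and let $\sigma\to0$ when $d=0$. For $d>1$ both claims of (b) are trivial, since $\delta i$ is bounded.

If $b<i_m$, fix $\sigma=\min\{1,r(i_m-b)\}$. Then $|\delta B|\ge2\sigma|\delta i|$, so the term $\sigma^2/r$ can be dropped from $g$. Now (11) gives $|\delta i(\tau)|\le K(d+e^{-\kappa\sigma T})$, which implies the second claim.

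For (c), $W$ is bounded, so (9) gives $\delta i\in\mathcal L_2(\mathbb R)$. Being Lipschitz, $\delta i$ tends to zero as $t\to\pm\infty$. So does $\delta v$, because it is bounded and
$$C_{fc}\tfrac{d}{dt}|\delta v|\le-\alpha|\delta v|+|\delta i|.$$
The nondecreasing function $W$ thus vanishes at both ends, and hence everywhere. By (9), $\delta i\equiv0$. The last displayed inequality then gives $\delta v\equiv0$. ∎

**Lemma 2.** Let Assumptions 1 and 3 hold, and let $P$ be the demand of a reference in $\mathcal R$. Suppose that $\Pi(a)\le\underline P$, $\Pi(b)\ge\bar P$ and $v_0\in M\cap[V(b),V(a)]$. Among the solutions of (7) on $[\tau,\infty)$ with $v(\tau)=v_0$, there is a unique one with the smallest initial current, called the *plan*. The plan stays in $\mathcal B$ and has $|\nu|\le b-a$. If $v_0\le\underline s$, it also satisfies $v\le\underline s$ and $i\ge j$.

*Proof.* Let $(\ell,\bar v,\bar b)$ be either $(a,V(a),b)$ or, when $v_0\le\underline s$, the triple $(j,\min\{\underline s,E\},i_m)$. In both cases $v_0\in[V(\bar b),\bar v]$ and

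$$I(\bar v)\le\ell\le\bar b,\qquad \bar v-r\ell-P/\ell\le L\dot\ell,\qquad \Pi(\bar b)\ge P.\tag{12}$$

For the second triple, the middle inequality follows from $s\ge\underline s$.

On the right-hand sides of (7a), replace $i$ by its projection onto $[\ell(t),\bar b]$, and allow any $i\in\mathbb R$. The modified system has the form $\dot\xi+\partial\varphi(\xi)\ni F(t,\xi)$, where $\varphi$ is convex, proper and lower semicontinuous, and $F$ is continuous and uniformly Lipschitz in $\xi$. Such a system has a unique global solution from each point where $\varphi$ is finite, and it depends continuously on that point [12, Ch. III].

By (8), applied to the projected current, and by the first part of (12), $v$ stays in $[V(\bar b),\bar v]$. Consequently, (12) gives $\dot i\ge0$ where $i>\bar b$, and $\dot i\le\dot\ell$ where $i<\ell$. Neither of these two regions can be left.

The sets of initial currents that lead into the two regions are therefore open, nonempty and disjoint. As $\mathbb R$ is connected, some initial current belongs to neither. Its solution satisfies $\ell\le i\le\bar b$, so it solves (7) and lies in $\Omega$.

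Now let $(v',i')$ solve (7) with $v'(\tau)=v_0$ and $i'(\tau)<i(\tau)$. While $i'<i$, (8) keeps it in $\Omega$. Then (9) gives
$$Li_m\,\delta i\ge W\ge W(\tau)>0.$$
So $i'$ never reaches $i$, and $W$ grows at least linearly. Since $W\le Li_m^2/2$, this solution cannot exist for all time.

Thus both triples produce the smallest initial current. They produce the same solution, because the uniqueness statement above applies to (7) as long as $i$ is bounded away from zero. The bound on $\nu$ follows from (8). ∎

Take $M=\mathbb R$, $b=i_m$ and $v_0=v_m$, noting that $v_m\le\underline s$ by P2. Then $(v,i,x_3^\star)$ solves (1) with $u=j/i\in(0,1]$. We call any solution of (1) with $x_3=x_3^\star$, along which $x_2$ and $i_{fc}$ stay in a compact subset of $(0,i_m]$, a *low-current trajectory*. We have shown that every reference in $\mathcal R$ has one.

## 3. Main result

### A. Estimation of the plant

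**E1. (Converter.)** We integrate the energy balances that underlie the estimator of [1], [2]:

$$r=\frac{\int_0^tx_2(x_1-ux_3)-\frac L2[x_2^2]_0^t}{\int_0^tx_2^2},\qquad G=\frac{\int_0^tux_2x_3-\frac C2[x_3^2]_0^t}{\int_0^tx_3^2}.\tag{13}$$

These formulas are exact as soon as their denominators are positive.

**E2. (Fuel cell.)** The controller stores the measured pairs $(x_1,i_{fc})$. At time $t$ it thus knows $I$ on the interval $M(t)=x_1([0,t])$, which we call the *record*.

If the record is a single point, (7) does not involve $C_{fc}$. Otherwise, $C_{fc}$ is obtained by integrating (1a) between two instants with different voltages. Hence the plan for $M=M(t)$ is determined by measured data and the reference.

### B. The proposed adaptive PI-PBC

Fix a period $h>0$, gains $K_P,K_I>0$ and a preview $T\in[h,\infty]$. The bound $\underline s$ is supplied with the reference. If $T=\infty$, one may instead use $\inf s$, computed from (4) and (13).

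**C1. (Start-up.)** Apply $u=1$ until the first multiple $t_0$ of $h$ at which (13) is available and

$$x_1<\underline s,\qquad 0<R_o\,i_{fc}<\underline s.\tag{14}$$

**C2. (Planning.)** At $t_n=t_0+nh$, the controller receives a forecast in $\mathcal R$ that agrees with $x_3^\star$ on $[0,t_n+T]$. Let $(v_n,i_n)$ be the plan on $[t_n,\infty)$ for this forecast and for $M_n=M(t_n)$. Its initial voltage is $x_1(t_0)$ if $n=0$, and $v_{n-1}(t_n)$ otherwise.

Put $\Delta_0=0$ and $\Delta_n=i_n(t_n)-i_{n-1}(t_n)$. On $[t_n,t_{n+1})$, set

$$\beta=\frac{t_{n+1}-t}{h}\,\Delta_n,\qquad \hat x^\star=(v_n,\;i_n-\beta,\;x_3^\star),\qquad \hat u=j/i_n.\tag{15}$$

The term $\beta$ makes $\hat x^\star$ continuous.

**C3. (PI action.)** With $y_N=\hat x_2^\star x_3-x_3^\star x_2$, apply

$$u=\mathrm{sat}(\hat u-K_Py_N-K_Ix_c),\qquad K_P\dot x_c=\hat u-u-K_Ix_c.\tag{16}$$

When the saturation is inactive, $\dot x_c=y_N$, and (16) is the PI-PBC of [1] with a feedforward term.

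For the analysis only, we fix the box $\mathcal B$ by

$$a=\min\{i_{fc}(t_0),\Pi^{-1}(\underline P)\},\qquad b=\max\{i_{fc}(t_0),\Pi^{-1}(\bar P)\}.\tag{17}$$

The following index measures both the voltage error and the departure from the low-current branch:

$$\mathcal J=\limsup_{t\to\infty}\frac1t\int_0^t\rho^2,\qquad \rho=|x_3-x_3^\star|+\mathrm{dist}\big((x_1,x_2),\mathcal B\big).\tag{18}$$

**Proposition 1 (Adaptive tracking PI-PBC).** Let Assumptions 1–3 hold. Consider (1) in closed loop with E1–E2 and C1–C3, for any $x_3^\star\in\mathcal R$, any $h,K_P,K_I>0$, and any $x(0)\in\mathbb R^3$ and $x_c(t_0)\in\mathbb R$. Then $t_0$ is finite, the controller is well defined, $u\in[0,1]$, and $x$, $\hat x^\star$ and $x_c$ are bounded. Moreover:

(a) If $T=\infty$, then $x_3-x_3^\star\in\mathcal L_2$ and
$$\lim_{t\to\infty}\,[x(t)-x^\star(t)]=0$$
for every low-current trajectory $x^\star$. For the power-law curve, the record determines $(E,\theta_{s1},\theta_{s2})$ in finite time.

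(b) If $\bar P<P_m$ and $T<\infty$, then $\mathcal J\le Ke^{-\lambda T}$. The constants do not depend on $T$, on the reference in $\mathcal R$, or on the forecasts.

(c) Let the reference and the forecasts equal a set-point with $u^\star<1$, and let $x^\star$ be its low-current equilibrium. Then $(x,x_c)\to(x^\star,0)$. If also $P<P_m$, this point is Lyapunov stable for the loop C2–C3, started with the identified constants and with any record containing $x_1(t_0)$.

*Proof.* **Step 1: the controller is well defined.** The function $v-R_oI(v)$ is increasing. It vanishes at $x_1^o$ and, by P2, it is positive at $\underline s$. Hence $0<R_oi^o=x_1^o<\underline s$, and Fact 2(c) shows that $t_0$ is finite.

By (6) and (14), $0<i_{fc}(t_0)<i_m$. So $0<a\le b\le i_m$, and $b<i_m$ whenever $\bar P<P_m$.

Since $x_1(t_0)\le\underline s$ and the records increase, Lemma 2 applies inductively. Every plan lies in $\mathcal B$, and $\hat u\in(0,1]$. On each period, the closed-loop vector field is continuous in $t$ and, apart from the monotone term $I$, locally Lipschitz in the state. Solutions therefore exist and are unique forward in time.

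The state $x$ is bounded by Fact 2(a). The state $x_c$ is bounded by (16), because $|\hat u-u|\le1$. Finally, $|\Delta_n|\le b-a$, so $\hat x^\star$ is bounded and Lipschitz.

**Step 2: size of the corrections.** Let $d_n=|M_n|-|M_{n-1}|$. As $x_1$ is bounded, $\sum_nd_n\le K$.

On $[t_n,\infty)$, plans $n-1$ and $n$ start from the same voltage. Their intervals are at distance at most $d_n$, and their demands agree on $[t_n,t_n+T-h]$. By Lemma 1(b),

$$\Delta_n^2\le Kd_n\ \ \text{in case (a)},\qquad \Delta_n^2\le K(d_n+e^{-\lambda T})\ \ \text{in case (b)}.\tag{19}$$

**Step 3: dissipation.** Let $\tilde x=x-\hat x^\star$ and $\tilde u=u-\hat u$. On $[t_n,t_{n+1})$ the forecast equals the reference. Equations (1), (7) and (15) then give
$$\begin{aligned}
C_{fc}\dot{\tilde x}_1&=I(x_1)-I(v_n)-\nu-\tilde x_2+\beta,\\
L\dot{\tilde x}_2&=\tilde x_1-r\tilde x_2-u\tilde x_3-\tilde u\,x_3^\star+r\beta+L\dot\beta,\\
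C\dot{\tilde x}_3&=u\tilde x_2-G\tilde x_3+\tilde u\,\hat x_2^\star-\hat u\beta .
\end{aligned}$$
Consider $U=\frac12\tilde x^\top Q\tilde x+\frac12K_Ix_c^2$. Since $\hat x_2^\star\tilde x_3-x_3^\star\tilde x_2=y_N$,
$$\dot U\le\tilde x_1[I(x_1)-I(v_n)]-r\tilde x_2^2-G\tilde x_3^2+(\tilde uy_N+K_Ix_c\dot x_c)-\nu\tilde x_1+K|\tilde x||\Delta_n|.$$
By Fact 1(b), the first term is at most $-\alpha\tilde x_1^2$.

To handle the PI terms, let $q$ be the argument of $\mathrm{sat}$ minus $u$. Because $\hat u\in[0,1]$, we have $q\tilde u\ge0$. From (16), $q=K_P(\dot x_c-y_N)$ and $\tilde u=-K_P\dot x_c-K_Ix_c$. Thus
$$\tilde uy_N+K_Ix_c\dot x_c=-K_P\dot x_c^2-q\tilde u/K_P\le0.$$

To handle the clamp, let $\mu$ be the point of $M_n$ nearest to $x_1$. Since $x_1\in M_{n+1}$, (7b) gives
$$-\nu\tilde x_1\le-\nu(x_1-\mu)\le(b-a)\,d_{n+1}.$$
Thus the unknown part of the curve contributes only while the record is growing. Young's inequality now yields

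$$\dot U\le-\kappa|\tilde x|^2+K\Delta_n^2+(b-a)\,d_{n+1}\qquad\text{on }[t_n,t_{n+1}).\tag{20}$$

The function $U$ is continuous at the instants $t_n$.

**Step 4: proof of (b).** Integrate (20), use (19) and divide by $t$. The mean squares of $\tilde x$ and $\beta$ are then asymptotically at most $Ke^{-\lambda T}$. As $\rho\le2|\tilde x|+|\beta|$, the claim follows. The constants are uniform because $t_0$ and $\mathcal B$ do not depend on $T$ or on the reference, and the bound of Fact 2(a) holds for all inputs.

**Step 5: proof of (a).** By (19), the last two terms of (20) are integrable. Hence $\tilde x\in\mathcal L_2$. Being Lipschitz, $\tilde x$ tends to zero. Also $\Delta_n\to0$, so $(x_1,x_2)$ approaches $\mathcal B$.

Suppose that $|x(\tau_k)-x^\star(\tau_k)|\ge\epsilon>0$ along a sequence $\tau_k\to\infty$. By the Arzelà–Ascoli theorem, along a subsequence the shifts $x(\tau_k+\cdot)$ and $x^\star(\tau_k+\cdot)$ converge locally uniformly on $\mathbb R$.

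The two limits satisfy (1a) and (2), and they have the same Lipschitz third entry $\zeta$. Their first two entries lie in a common box of the form $\mathcal B$. They therefore solve (7) with $M=\mathbb R$ and the bounded demand $\zeta(C\dot\zeta+G\zeta)$. By Lemma 1(c) they coincide, which is a contradiction.

Next, $x_1$ cannot be constant. If it were, (1a) and (14) would give $x_2\equiv i_{fc}(t_0)<\underline s/R_o$. On the other hand, $\tilde x\to0$, $\beta\to0$, $i_n\ge j$ and (6) give $\limsup x_2\ge\underline s/R_o$.

So, after a finite time, the record contains positive currents $k$, $\gamma k$ and $\gamma^2k$ for some $\gamma>1$. For the power law,
$$\gamma^{\theta_{s2}}=\frac{V(\gamma k)-V(\gamma^2k)}{V(k)-V(\gamma k)}.$$
The parameters $\theta_{s1}$ and $E$ then follow from two linear equations.

**Step 6: proof of (c).** The forecasts are exact, so (a) gives $x\to x^\star$, $\hat u\to u^\star$ and $y_N\to0$. By (20), $U$ has a limit, and hence $x_c$ has a limit $x_\infty$. Then $u\to\mathrm{sat}(u^\star-K_Ix_\infty)$. By (1c), this limit equals $u^\star\in(0,1)$. Therefore $x_\infty=0$.

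For stability, we may take (5) with equalities. Steps 1–3 use only that $0<i_{fc}(t_0)<i_m$ and $x_1(t_0)\le\underline s$. Both conditions hold near $x^\star$ when $P<P_m$.

Let $(x,x_c)(t_0)\to(x^\star,0)$. By (17), $\mathcal B$ shrinks to the point $(x_1^\star,x_2^\star)$, so $U(t_0)\to0$. The constants in (19) and (20) can be taken from a fixed larger box. The bound on $\sum d_n$ is uniform by Fact 2(a).

Each plan also solves (7) with $M_n$ replaced by $M_n\cap[V(b),V(a)]$. Applying Lemma 1(b) to these intervals gives $\sum_n\Delta_n^2\le K(V(a)-V(b))$. Hence, by (20),
$$\sup_{t\ge t_0}U(t)\le U(t_0)+K\big(V(a)-V(b)+b-a\big)\to0.$$
Since $\hat x^\star\to x^\star$ uniformly in time, stability follows. ∎

### C. The need for preview

We say that a deterministic controller has preview $T$ if, for the given plant and initial state, its input on $[0,t]$ is determined by the reference on $[0,t+T]$. Such a controller may know the plant exactly.

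**Proposition 2.** Let Assumption 1 hold, and suppose that a constant $y_0$ satisfies all the inequalities (5) strictly. Fix $x(0)$ and any box $\mathcal B$ with $0<a\le b\le i_m$. There are $\kappa,\Lambda>0$ with the following property. For every $T\ge0$ and every controller with values in $[0,1]$ and preview $T$, some reference in $\mathcal R$ gives $\mathcal J\ge\kappa e^{-\Lambda T}$.

*Proof.* Let $\psi$ be a $C^2$ function that is zero on $(-\infty,0]$, strictly increasing on $[0,1]$ and constant afterwards. Choose it so small that $y_0$ plus any train of non-overlapping pulses $\psi(t)-\psi(t-N)$, $N\ge1$, lies in $\mathcal R$. For $t>0$, the demand $P'$ of $y_0+\psi$ exceeds $P=Gy_0^2$. All trajectories below obey the bounds of Fact 2(a).

**Step 1: nearby states cannot follow both references.** We claim that there are $N\ge1$ and $\varepsilon_0\in(0,a/2]$ with this property. If two trajectory segments on $[0,N]$ start within $\varepsilon_0$ of each other, they cannot both have $\rho\le\varepsilon_0$, one for $y_0$ and the other for $y_0+\psi$.

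Otherwise, let $N\to\infty$ and $\varepsilon_0\to0$, and pass to the limit in (1a) and (2). This gives two solutions of (7) in $\mathcal B$ on $[0,\infty)$, with $M=\mathbb R$, equal initial states and demands $P$ and $P'$.

Let $w=Li^2/2$ and $\Gamma(t)=\int_0^t(P'-P)$, which is positive and increasing for $t>0$. Monotonicity of $I$ gives $C_{fc}|\delta v(t)|\le\int_0^t|\delta i|$. Together with $\dot w=vi-ri^2-P$, this implies
$$|\delta w-\Gamma|+|\delta v|\le K\int_0^t(|\delta w|+|\delta v|).$$
By Gronwall's inequality, the left side is at most $Kt\,\Gamma(t)$ for $t\le1$. Thus $\delta i>0$ and $W>0$ at some small time $t_1$.

While $\delta i>0$, (9) gives $\dot W\ge r(\delta i)^2$, and so $Li_m\,\delta i\ge W\ge W(t_1)$. Hence $\delta i$ stays above a positive constant and $W\to\infty$. This is impossible in $\mathcal B$, and the claim is proved.

**Step 2: states separate at most exponentially.** Let two trajectories start from the same state and satisfy $\rho\le\varepsilon\le a/2$ on $[0,T]$ for the reference $y_0$. Put $H_2=\frac12(Lx_2^2+Cx_3^2)$. Since both currents are at least $a/2$, we have $|\delta x_2|\le K(|\delta H_2|+\varepsilon)$. By (1a), (2) and monotonicity,
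$$|\delta x_1|+|\delta H_2|\le K\int_0^t(|\delta x_1|+|\delta H_2|+\varepsilon).$$
Therefore $|\delta x(T)|\le K_0\varepsilon e^{K_0T}$ for some $K_0\ge1$ independent of $T$.

**Step 3: choice of the reference.** Divide time into blocks of length $T+N+1$. In each block, the reference equals $y_0$ for a time $T$. It then either stays at $y_0$ or performs one pulse.

Because the preview is $T$, the state at the start of a block does not depend on the choice made for that block. Likewise, the trajectory within the block does not depend on later choices.

Put $\varepsilon=\varepsilon_0e^{-K_0T}/K_0$. By Steps 1 and 2, one of the two choices gives $\rho>\varepsilon$ somewhere in the block. Make that choice in each block, in order. The function $\rho$ has a Lipschitz constant independent of $T$, so each block contributes at least $\kappa\varepsilon^3$ to $\int\rho^2$. Thus $\mathcal J\ge\kappa\varepsilon^3/(T+N+1)$, which gives the result. ∎

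If the forecasts in C2 are chosen by a fixed rule from the previewed data, our controller has preview $T$. When the hypotheses of Propositions 1(b) and 2 both hold, the preview needed for a worst-case index $\mathcal J\le\varepsilon$ is therefore of order $\log(1/\varepsilon)$ as $\varepsilon\to0$.

## 4. Example

We check Assumption 3 for the values reported in [1]:

- $C=136\,\mu$F, $L=38.6\,\mu$H, $r=8.3$ mΩ and $G=94.2$ mS;
- $E=38.84$ V and $(\theta_{s1},\theta_{s2})=(0.984,\,0.865)$.

Here $\Pi(20)>510$ W and $\Pi'(20)>0$. Hence $i_m>20$ A and $P_m>510$ W.

Consider $x_3^\star=48+5\sin\omega t$ volts, at any frequency up to 1 kHz. From (4),
$$0.22\le j\le8.83\ \text{A},\qquad 9\le P\le468\ \text{W},\qquad s\ge41.9\ \text{V}>E.$$
Assumption 3 thus holds with a power margin. The same bounds hold for any nonperiodic convex combination of such references, because $j$ and $s$ are linear in $x_3^\star$. This example only checks the hypotheses on the averaged model. No experiment is reported.

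## 5. Conclusions

We extended the adaptive set-point result of [1] to global tracking of previewed references, with input saturation and without an excitation assumption. The result holds for unknown decreasing polarization curves with concave power, under a step-up condition and up to the maximum power of the stack. The energy inequality of Lemma 1 makes the replanning corrections square summable even at that power, where the linearized internal dynamics can be singular.

Several restrictions remain. The controller stores the measured curve, and the analysis assumes exact measurements, constant parameters and exactly computed plans. High-current equilibria, which the local statement of [1] also allows, are not treated. Lyapunov stability is proved only for set-points below maximum power and after the constants have been identified. For nonconstant references, the step-up condition is only shown to be sufficient. The exponents in Propositions 1(b) and 2 are not claimed to coincide. Noise and drift of the curve would require a record with forgetting, which is left for future work.
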